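# Local solutions of sampled chance constrained problems: exact penalization versus consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large sampled chance constrained problems are solved by local methods, while the statistical theory of these problems is about global solutions. We determine where the local solutions go as the sample size $n$ grows. For the bilevel penalty of Laguel, Malick and van Ackooij, their limit set on the boundary of the true feasible region is described by an explicit large deviation rate. It reduces to the KKT points if and only if the penalty parameter is $o(n/\log n)$. Exact penalization requires a parameter of order at least $n$ and is therefore inconsistent. So is the sample problem itself: on a standard benchmark, its local minimizers become dense in the whole boundary. In contrast, for convex problems with curvature, a parameter of order $\sqrt n$ makes every critical point globally accurate at the rate $n^{-1/2}$, up to logarithms.

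## 1 Introduction

A chance constraint asks that a random inequality hold with a prescribed probability $p\in(0,1)$. We study the problem

$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \mathbb P[g(x,\xi)\le 0]\ge p, \tag{1}
$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact, $d\ge2$, and $f$ and $g(\cdot,\xi)$ are convex. The law of $\xi$ is known through $n$ independent samples.

Global solutions of the sample version of (1) converge to solutions of (1) [2, 3], but computing them is a mixed-integer problem. For this reason, several methods look for critical points of an exact continuous reformulation. Laguel, Malick and van Ackooij [1] write the sample problem as a bilevel problem. They penalize its lower level with a parameter $\lambda$, prove exactness when $\lambda$ exceeds a multiple of $n$, and minimize the resulting difference-of-convex (DC) function. Other exact DC formulations and penalties, with stationarity guarantees for a fixed sample, are given in [4, 5]. These guarantees leave a basic question open: *what does a local solution of the sample problem say about (1)?*

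Sampling is known to create artificial local minima. They are displayed in [6], where they motivate smoothing, and their number is bounded in [7] for linear constraints. Consistency of stationary points has been proved when the indicator function is replaced by a continuous approximation, which is either fixed [8, 9] or refined along a prescribed sampling schedule [9]. To our knowledge, no previous work locates the artificial minima in the limit or finds the threshold at which they disappear.

We do both. To a point $\bar x$ of the boundary of the true feasible set we attach the number

$$
J(\bar x)=\sup\Big\{-\langle\nabla f(\bar x),v\rangle\;:\;\mathbb E\big[e^{\langle\nabla_x g(\bar x,\xi),v\rangle}\,\big|\,g(\bar x,\xi)=0\big]\le1\Big\}, \tag{2}
$$

which vanishes exactly at the KKT points of (1). Suppose that $\lambda\log n/(n(1-p))\to a\in[0,\infty]$. Under regularity assumptions, our main result (Theorem 4) states that

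- $\bar x$ is a limit of local minimizers of the penalized problem if $J(\bar x)<(d-1)a$;
- $\bar x$ is not even a limit of critical points satisfying the upper-level constraint if $J(\bar x)>(d-1)a$.

The sample problem itself behaves as in the case $a=\infty$. Its local minimizers can remain as conservative as the worst-case solution, even when (1) is convex. We then show that convex problems with curvature have no such defect for a moderate penalty. Every critical point is globally accurate up to $1/\lambda+\lambda\log n/n$, and both terms are attained.

The mechanism behind the threshold is that of the Erdős–Rényi law of large numbers [10] and of its versions for empirical processes [11]. For the existence of local minimizers we borrow the truncated second moment method for likelihood ratios from minimax testing [12]. The work specific to our setting is to design changes of measure that create true local minimizers, and to show that $n$ scenarios offer $n^{d-1-o(1)}$ almost uncorrelated places for them to occur.

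Section 2 recalls the penalty and describes its critical points. Section 3 determines the limit set. Section 4 deals with the choice of $\lambda$, and Section 5 works out two examples. Secondary proofs are gathered in the appendix.

## 2 The penalized problem and its critical points

We first fix notation, and then show that criticality involves only a window of order statistics.

### 2.1 Basics: sample problem and double penalization

Let $F(x,t)=\mathbb P[g(x,\xi)\le t]$ and $Q_u(x)=\inf\{t:F(x,t)\ge u\}$. Write $g_i(x)=g(x,\xi_i)$, and sort these values as $g_{(1)}(x)\le\dots\le g_{(n)}(x)$. With $K=\lceil np\rceil$ and $k=n-K\ge 1$, the sample problem is

$$
\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g_{(K)}(x)\le0. \tag{3}
$$

Let $G(x,t)=t+\frac1k\sum_i(g_i(x)-t)_+$ be the Rockafellar–Uryasev function [13] at level $K/n$. The bilevel form of (3) has the constraints $\eta\le0$ and $\eta\in\arg\min G(x,\cdot)$. The double penalization of [1] minimizes

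$$
\Phi(x,\eta)=f(x)+\mu\eta_++\lambda\Big(G(x,\eta)-\min_tG(x,t)\Big)
$$

over $\mathcal X\times\mathbb R$. Put $\theta=\lambda/k$. It is proved in [1] that the lower level is penalized exactly when $\theta>\mu$. Since $k\min_tG(x,t)$ is the sum of the $k$ largest values,

$$
\Phi(x,\eta)=f(x)+\mu\eta_++\theta\sum_{j\le K}(g_{(j)}(x)-\eta)_++\theta\sum_{j>K}(\eta-g_{(j)}(x))_+. \tag{4}
$$

Throughout, "with high probability" means with probability tending to one, and $c,C$ are positive constants that may change from line to line.

### 2.2 Critical pairs

We call $(x,\eta)$ *critical* if there are $s_0\in\partial f(x)$, $s_i\in\partial g_i(x)$ and $\alpha,\beta\in[0,1]^n$ such that

- $\alpha_i=\mathbf 1_{g_i(x)>\eta}$ unless $g_i(x)=\eta$;
- $\beta_i=\mathbf 1_{g_i(x)>g_{(K)}(x)}$ unless $g_i(x)=g_{(K)}(x)$, and $\sum_i\beta_i=k$;
- with $w=\alpha-\beta$ and $\nu=\theta\sum_iw_i$,

$$
0\in s_0+\theta\sum_iw_is_i+N_{\mathcal X}(x),\qquad 0\le\nu\le\mu,\qquad \nu\eta=\mu\eta_+. \tag{5}
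$$

For differentiable $g$, this is the DC criticality used in [1]. Define the *window*
$$W(x,\eta)=\{i:\eta<g_i(x)\le g_{(K)}(x)\}.$$

**Lemma 1.** *Local minimizers of $\Phi$ are critical. At a critical pair, $\eta\le g_{(K+1)}(x)$, and $w_i=\mathbf 1_{i\in W(x,\eta)}$ unless $g_i(x)\in\{\eta,g_{(K)}(x)\}$. If $\eta<0$, then $g_{(K)}(x)\le\eta$.*

*Proof.* At a local minimizer $(x,\eta)$, let $I$ index $K$ smallest values. In (4), take the first sum over $I$ and the second over its complement, and linearize the $g_i$ in the second sum. This gives a convex majorant of $\Phi$ that is tight at $(x,\eta)$. Its optimality conditions are (5), with $\beta_i=\mathbf 1_{i\notin I}$.

At a critical pair, $\sum_i\alpha_i=k+\nu/\theta\ge k$, so $\eta\le g_{(K+1)}(x)$. In particular no value satisfies $g_{(K)}(x)<g_i(x)<\eta$, and the formula for $w_i$ follows. If $\eta<0$, then $\nu=0$, so at most $k$ values exceed $\eta$. ∎

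Condition (5) thus compares $\nabla f$ with an average of about $\nu/\theta$ scenario gradients. The question is whether such a short average can be atypical somewhere.

## 3 The limit set of local solutions

We state the assumptions in Section 3.1 and the main theorem in Section 3.2. The proof occupies Sections 3.3–3.5.

### 3.1 Assumptions and the rate function

Let $\xi$ take values in a closed set $\Xi\subset\mathbb R^m$. Assume in this section that $g$ is continuous on $\mathbb R^d\times\Xi$ and that $f$ is $C^1$. We call $\bar x\in\operatorname{int}\mathcal X$ a *regular boundary point* if $F(\bar x,0)=p$ and the following holds for $x,x'$ in a ball around $\bar x$ and some $t_0>0$.

**(A1)** The subgradients of $g(\cdot,\xi)$ at $x$ have norm at most $L$ whenever $|g(x,\xi)|\le t_0$.

**(A2)** For $|t|\le t_0$ there are finite measures $M_{x,t}$ on $\{\xi:g(x,\xi)=t\}$, weakly continuous in $(x,t)$, such that
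$$\mathbb E[\varphi(\xi)\mathbf 1_{|g(x,\xi)|\le t_0}]=\int_{-t_0}^{t_0}M_{x,t}(\varphi)\,dt$$
for bounded measurable $\varphi$. For $M_{x,t}$-almost every $\xi$, the function $g(\cdot,\xi)$ is differentiable at $x$.

**(A3)** For some $\gamma>0$, all $0<t\le t_0$ and all $x\ne x'$,
$$\mathbb P\big[|g(x,\xi)|\le t,\ |g(x',\xi)|\le t\big]\le Ct\,\big(t/|x-x'|\big)^\gamma.$$

**(A4)** The mass $\rho=M_{\bar x,0}(\Xi)$ is positive, $\nabla f(\bar x)\neq0$, and $\mathbb ES\ne0$. Here $S$ has the law of $\nabla_xg(\bar x,\xi)$ under $M_{\bar x,0}/\rho$.

Condition (A2) says that the density of $g(x,\xi)$ and the conditional law of $\xi$ vary continuously. Condition (A3) says that different points have different nearly active scenarios. Joint constraints and unbounded $\xi$ are allowed; see Section 5. By (A1), the truncation of $g(\cdot,\xi)$ to $[-t_0,t_0]$ is $L$-Lipschitz near $\bar x$, which we use without further comment.

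Let $s(x,\xi)$ be the subgradient of least norm. The next two lemmas are proved in the appendix. The derivative formulas in the first are classical; see for instance [14].

**Lemma 2.** *Let $\bar x$ be a regular boundary point.*

*(a) As $(x,t,y')\to(\bar x,0,y)$ and $r\downarrow0$, the image of $M_{x,t}$ under*
$$\xi\mapsto\Big(s(x,\xi),\ \frac{g(x+ry',\xi)-g(x,\xi)}r\Big)$$
*has bounded support and converges weakly to $\rho$ times the law of $(S,\langle S,y\rangle)$.*

*(b) $F$ is $C^1$ near $(\bar x,0)$, with $\partial_tF(\bar x,0)=\rho$ and $\nabla_xF(\bar x,0)=-\rho\,\mathbb ES$. As $x,x'\to\bar x$ and $t\to0$,*
$$\mathbb P[g(x,\xi)\le t<g(x',\xi)]=\rho\,\mathbb E\langle S,x'-x\rangle_++o(|x'-x|).$$

*(c) $\mathbb P[\langle S,y\rangle=0]=0$ for every $y\ne0$.*

**Lemma 3.** *At a regular boundary point, $J(\bar x)<\infty$ if and only if $-\nabla f(\bar x)$ is interior to the convex cone generated by the support of $S$. In that case, (2) has a unique maximizer $\bar v$, and there is a unique $\bar\nu>0$ such that*

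$$
\mathbb Ee^{\langle S,\bar v\rangle}=1,\qquad \nabla f(\bar x)+\bar\nu\,\mathbb E\big[Se^{\langle S,\bar v\rangle}\big]=0. \tag{6}
$$

*Moreover, $J$ and $\bar\nu$ are then finite and continuous along the boundary near $\bar x$. Finally, $J(\bar x)=0$ if and only if $\bar x$ is a KKT point of (1), and then $\bar v=0$.*

From now on, the last coordinate axis points along $\nabla_xF(\bar x,0)$, and $c_0=|\nabla_xF(\bar x,0)|$. Lines parallel to this axis are called *vertical*.

### 3.2 The main result

**Theorem 4.** *Let $\bar x$ be a regular boundary point. Let $\lambda$ and $\mu$ depend on $n$, with $\theta\log n\to a\in[0,\infty]$.*

*(i) If $J(\bar x)>(d-1)a$, there is a neighborhood $V$ of $\bar x$ such that, with high probability, no critical pair has $x\in V$ and $\eta\le0$. If $J(\bar x)>da$, the same holds with no restriction on $\eta$.*

*(ii) If $J(\bar x)<(d-1)a$ and $\liminf\mu>\bar\nu$, then with high probability $\Phi$ has a local minimizer $(x_n,\eta_n)$ at distance $o(1)$ from $(\bar x,0)$. If $a<\infty$, it can be taken with $\eta_n\le0$.*

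*(iii) If $J(\bar x)<\infty$, then with high probability the sample problem (3) has a local minimizer at distance $o(1)$ from $\bar x$.*

Boundary points near a regular one are regular, so Lemma 3 gives the following dichotomy.

**Corollary 5.** *Let $\bar x$ be a regular boundary point that is a KKT point, and let $\liminf\mu>\bar\nu$. If $a=0$, that is, if $\lambda=o(n/\log n)$, every non-KKT boundary point near $\bar x$ has a neighborhood that is free of critical points with high probability. If $a>0$, every boundary point close enough to $\bar x$ is a limit in probability of local minimizers.*

### 3.3 Excluding critical points

*Proof of Theorem 4(i).* Here $a<\infty$, so $\theta\to0$. The constraint in (2) is strictly feasible because $\mathbb ES\neq0$. We can therefore choose $v$ and $b>(d-1)a$ with
$$\mathbb Ee^{\langle S,v\rangle}<1,\qquad-\langle\nabla f(\bar x),v\rangle>b.$$
For the second assertion we choose $b>da$.

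Put $\Delta(z,\xi)=(g(z+rv,\xi)-g(z,\xi))/r$. By Lemma 2(a), we can fix small $r,t_1>0$ and a cube $V$ centered at $\bar x$ such that

$$
\mathbb E\big[e^{\Delta(z,\xi)}\,\big|\,g(z,\xi)=t\big]\le e^{-c}\qquad(z\in V,\ |t|\le t_1). \tag{7}
$$

Shrink $V$ so that $-\langle\nabla f,v\rangle\ge b$ and $\partial F(\cdot,0)/\partial x_d\ge c_0/2$ on $V$. Since $\rho>0$, we may also assume that, with high probability, $g_{(K)}$ and $g_{(K+1)}$ stay in $[-t_1,t_1]$ on $V$.

Take a grid of mesh $h=n^{-1-\varepsilon}$ in $V$. At a grid point, a given interval of length $O(h)$ near $[-t_1,t_1]$ contains $j$ or more sample values with probability $O(n^{-\varepsilon j})$. Take a union bound over $O(h^{-d-1})$ points and intervals, with $j$ a large constant. With high probability,

$$
\text{for all }x\in V,\text{ each such interval contains }O(1)\text{ of the values }g_i(x). \tag{8}
$$

Let $(x,\eta)$ be critical with $x\in V$, and let $z$ be a nearest grid point. By Lemma 1, $|\eta|\le t_1$ and $W(x,\eta)=W(x,\eta_+)$. By (8), this set differs from $W(z,\eta_+)$ by $O(1)$ indices. Convexity gives $\langle s_i,v\rangle\le\Delta(x,\xi_i)$, and $\Delta$ is bounded and Lipschitz in its first argument on the scenarios involved. Hence (5) implies

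$$
\sum_{i\in W(z,\eta_+)}\Delta(z,\xi_i)\ge b/\theta-C. \tag{9}
$$

The right side is positive for large $n$. Given the values $g_i(z)$, the scenarios are independent. By (7) and Markov's inequality, a window with $j$ elements satisfies (9) with conditional probability at most $Ce^{-b/\theta-cj}$. At each $z$ there is at most one window of each size. Summing over $j$ and $z$ gives the bound $Cn^{d(1+\varepsilon)}e^{-b/\theta}$, which tends to zero if $b>da$ and $\varepsilon$ is small.

If $\eta\le0$, only the window $W(z,0)$ matters. It has $j\ge1$ elements exactly when $k+j$ values are positive. The function $u\mapsto\mathbb P[\mathrm{Bin}(n,u)=k+j]$ is unimodal, with integral $1/(n+1)$. Along a vertical grid line, successive values of $1-F(z,0)$ differ by at least $c_0h/2$. The sum of $\mathbb P[|W(z,0)|=j]$ along this line is thus at most $C/(nh)$. Altogether, (9) holds at some grid point with probability at most
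$$Cn^{-1}h^{-d}e^{-b/\theta}=Cn^{d-1+d\varepsilon}e^{-b/\theta}.$$
This tends to zero if $b>(d-1)a$ and $\varepsilon$ is small. ∎

The bound (8) does not involve $\theta$. If a critical pair with $x\in V$ satisfies the lower-level constraint, its window is empty, so (5) and (8) give $|\nabla f(x)|\le C\theta$. Exactness near $\bar x$ therefore forces $\theta\ge c$, and hence $a=\infty$. No improvement of the exactness bound of [1] can reconcile exactness with consistency.

### 3.4 A second moment lemma

The next lemma is our main tool. It shows that a configuration which is typical under a cheap enough change of measure occurs somewhere in the original sample.

Fix $T\ge0$, and let $z_n\to\bar x$ satisfy $F(z_n,0)=p$. Let $r$ and $R$ depend on $n$, and put
$$\zeta=\sqrt{\frac{\log n}{nr}},\qquad \pi_n=\frac{\log n}{\sqrt n}.$$
Assume that either $\zeta=1$ or $\zeta\to0$, and that
$$\pi_n=o(R),\qquad R\le(\log n)^{-4},\qquad r\le n^{-c}R.$$
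Define $H(x)=F(x,Tr)$, $N_x=\#\{i:g_i(x)>Tr\}$ and
$$\Gamma_n=\{x\in z_n+[-R,R]^d:\ |H(x)-p|\le\pi_n\}.$$
For $x\in\Gamma_n$, let $\omega_x\ge0$ be jointly measurable weights with

$$
|\omega_x(\xi)-1|\le C\zeta\,\mathbf 1_{|g(x,\xi)|\le Cr}. \tag{10}
$$

Let $\mathbb P_x$ be the law of the sample with density $\mathcal L_x=\prod_i\omega_x(\xi_i)/(\mathbb E\omega_x)^n$, and let $\mathbb P^*_x=\mathbb P_x[\,\cdot\mid N_x=k]$.

**Lemma 6.** *Let $A_x\subset\{N_x=k\}$ be jointly measurable events with $\inf_{x\in\Gamma_n}\mathbb P_x^*[A_x]\to1$. Suppose that $\mathcal L_x\le n^{-c}(R/r)^{d-1}$ on $A_x$, for some $c>0$. Then, under the original law, with high probability $A_x$ occurs for some $x\in\Gamma_n$.*

We use Platonov's local limit theorem (see [15]). If $Z$ is a sum of independent Bernoulli variables with total variance $\sigma^2>0$, and $\phi$ is the standard normal density, then

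$$
\big|\mathbb P[Z=j]-\sigma^{-1}\phi\big((j-\mathbb EZ)/\sigma\big)\big|\le C\sigma^{-2} \tag{11}
$$

for all integers $j$, with $C$ universal.

*Proof.* Let $Y=\int_{\Gamma_n}\mathcal L_x\mathbf 1_{A_x}\,dx$ and $v_n=(2R)^{d-1}/(c_0n)$. By Chebyshev's inequality, it suffices to prove that $\mathbb EY\sim v_n$ and $\mathbb EY^2\le(1+o(1))v_n^2$. Let $\mathbb P_{xx'}$ be defined like $\mathbb P_x$, with the weight $\omega_x\omega_{x'}$. All estimates below are uniform in $x,x'\in\Gamma_n$.

*Step 1: one count.* Along each vertical line of the cube, $H$ has derivative $c_0+o(1)$ and covers $[p-\pi_n,p+\pi_n]$. The weights change probabilities by $O(\zeta r)=o(n^{-1/2})$. Under $\mathbb P_x$ or $\mathbb P_{xx'}$, the count $N_x$ is therefore binomial, with mean $k+n(p-H(x))+o(\sqrt n)$ and variance $\sim np(1-p)$. By (11), the probability of $\{N_x=k\}$ lies between two functions $\psi_\pm(x)$, independent of $x'$, with $\int_{\Gamma_n}\psi_\pm\sim v_n$. In particular $\mathbb EY\sim v_n$.

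*Step 2: the second count.* Put $\delta=|x-x'|$ and $B_n=(\log n)^{4+2/\gamma}$. Call the pair *far* if $\delta\ge rB_n$, and *near* otherwise. We consider two cases:

- (a) far pairs, under $\mathbb P_{xx'}$;
- (b) pairs with $\delta\ge B_n/n$, under $\mathbb P_x$, when $\zeta\to0$.

Given $N_x=k$, the count $N_{x'}$ has the law of $k+\mathrm{Bin}(K,q_0)-\mathrm{Bin}(k,q_1)$, with independent binomials. Here $q_0$ and $q_1$ are the conditional probabilities of crossing the level $Tr$ upwards and downwards between $x$ and $x'$. This is the law of a sum of independent Bernoulli variables.

Under $\mathbb P$, the two unconditional crossing probabilities have difference $H(x)-H(x')$. By Lemma 2(b,c), their sum is $\sim\rho\,\mathbb E|\langle S,x'-x\rangle|\asymp\delta$. The weights change each of them by $O(\zeta\min(r,\delta))$, which is $o(\delta)$ in both cases. The probability of lying above the level at $x$ is $k/n+O(\pi_n)$. Hence the conditional variance and mean of $N_{x'}$ are
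$$\sigma^2\sim n\rho\,\mathbb E|\langle S,x'-x\rangle|$$
and
$$k+n(H(x)-H(x'))+O(n\zeta\min(r,\delta))+O(n\delta\pi_n).$$
The last error is $o(\sigma)$, because $\delta=O(\log^{-4}n)$. The other one is $O(\sigma\sqrt{\log n})$ in case (b), and $o(\sigma)$ in case (a). Note also that $\sigma\ge c\log^2n$.

By Bernstein's inequality, the conditional probability of $\{N_{x'}=k\}$ is at most $2e^{-c\log^2n}$ unless
$$n|H(x)-H(x')|\le\sigma\log n.$$
Terms of that size are negligible in what follows. The remaining $x'$ satisfy $H(x)-H(x')=o(\delta)$, and so $x'_d-x_d=o(\delta)$. On these points, $\sigma$ is constant along each vertical line up to a factor $1+o(1)$. We now integrate (11) along such a line. The integral of the conditional probability is at most

$$
\frac{1+o(1)}{c_0n}\ \text{ in case (a)},\qquad \frac{C\log n}{n}\ \text{ in case (b)}. \tag{12}
$$

*Step 3: far pairs.* By (10) and (A3),
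$$n\,|\mathrm{Cov}(\omega_x,\omega_{x'})|\le Cn\zeta^2r\,(B_n^{-\gamma}+r)=o(1).$$
Therefore
$$\mathbb E[\mathcal L_x\mathcal L_{x'}\mathbf 1_{A_x\cap A_{x'}}]\le(1+o(1))\,\mathbb P_{xx'}[N_x=N_{x'}=k].$$
By Step 1 and (12), far pairs contribute at most $(1+o(1))v_n^2$ to $\mathbb EY^2$.

*Step 4: near pairs.* For each $x$,
$$\int_{x'\text{ near }x}\mathbb P^*_x[N_{x'}=k]\,dx'\le n^{o(1)}r^{d-1}/n.$$
Indeed, if $\zeta=1$, the volume of the near set already obeys this bound. If $\zeta\to0$, so does the volume of $\{\delta<B_n/n\}$, and (12) handles the rest. Using the assumed bound on $\mathcal L_{x'}$, near pairs contribute at most
$$n^{-c}(R/r)^{d-1}\cdot n^{o(1)}r^{d-1}n^{-1}\cdot v_n=o(v_n^2).\qquad∎$$

### 3.5 Constructing local minimizers

We tilt the gradients in the window so that they balance $\nabla f$. We also empty a thin layer above the window, which makes $\Phi$ locally convex.

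*Proof of Theorem 4(ii).* Take $r=\log n/n$, $R=(\log n)^{-4}$ and $z_n=\bar x$. Let $T=\bar\nu/(a\rho)$, with $T=0$ if $a=\infty$. Fix $\mu_0\in(\bar\nu,\liminf\mu)$. Choose $\varepsilon>0$ so that $J(\bar x)/a+\rho\varepsilon<d-1$ and, if $a<\infty$, so that $\bar\nu+a\rho\varepsilon<\mu_0$. Set $\omega_x(\xi)=\omega(g(x,\xi)/r,s(x,\xi))$, where

$$
\omega(u,s)=\begin{cases}e^{\langle s,\bar v\rangle}&\text{if }0<u\le T,\\0&\text{if }T<u\le T+\varepsilon,\\1&\text{otherwise.}\end{cases}
$$

Write $u_i=g_i(x)/r$ and $s_i=s(x,\xi_i)$. Under $\mathbb P_x^*$, the set $I=\{i:u_i\le T\}$ consists of $K$ independent scenarios, and all the others have $u_i>T+\varepsilon$. For bounded $\varphi(u,s)$, continuous in $s$, we have

$$
\frac1{\log n}\sum_{-\varepsilon\le u_i\le T}\varphi(u_i,s_i)\longrightarrow\rho\int_{-\varepsilon}^T\mathbb E[\omega(u,S)\varphi(u,S)]\,du \tag{13}
$$

in $\mathbb P_x^*$-probability, uniformly in $x\in\Gamma_n$. Indeed, the mean converges by Lemma 2(a), and the variance is $O(1/\log n)$.

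*The likelihood ratio.* By (6), $\mathbb E\omega_x=1-r(\rho\varepsilon+o(1))$. By (13) and (6),

$$
\frac{\log\mathcal L_x}{\log n}\to\rho T\,\mathbb E\big[\langle S,\bar v\rangle e^{\langle S,\bar v\rangle}\big]+\rho\varepsilon=\frac{J(\bar x)}a+\rho\varepsilon<d-1. \tag{14}
$$

Since $(R/r)^{d-1}=n^{d-1-o(1)}$, this gives the bound required in Lemma 6.

*Local convexity.* Let $b=\varepsilon/(3L+3)$, and consider the ball of pairs $(x',\eta)=(x+ry,re)$ with $|(y,e)|\le b$. On this ball, $\eta$ and the values indexed by $I$ stay below all the other values. By (4),
$$\Phi(x',\eta)=f(x')+\mu\eta_++\theta\sum_{i\in I}(g_i(x')-\eta)_+.$$
By convexity of $f$ and of the $g_i$,

$$
\frac{\Phi(x',\eta)-\Phi(x,0)}r\ge\langle\nabla f(x),y\rangle+\mu_0e_++\theta\!\!\sum_{-\varepsilon\le u_i\le T}\!\!\big[(u_i+\langle s_i,y\rangle-e)_+-(u_i)_+\big]. \tag{15}
$$

Put $Z=\langle S,y\rangle-e$. By (13), the sum divided by $\log n$ converges to
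$$\Lambda(y,e)=\rho\int_{-\varepsilon}^T\mathbb E\big[\omega(u,S)\big((u+Z)_+-u_+\big)\big]\,du.$$
The convergence is uniform in $(y,e)$, because the summands are uniformly Lipschitz. Moreover, (6) gives

$$
\langle\nabla f(\bar x),y\rangle+\mu_0e_++\bar\nu\,\mathbb E\big[e^{\langle S,\bar v\rangle}Z\big]=\mu_0e_+-\bar\nu e. \tag{16}
$$

The right side is positive unless $e=0$. If $e=0$ and $y\ne0$, then $Z\ne0$ almost surely, by Lemma 2(c).

*Positivity on the sphere $|(y,e)|=b$.* Suppose first that $a<\infty$. We have $(u+Z)_+-u_+\ge Z\mathbf 1_{u>0}$, with strict inequality when $u$ and $u+Z$ have opposite signs. Since $T>0$ and $a\rho T=\bar\nu$, it follows that
$$a\Lambda(y,e)\ge\bar\nu\,\mathbb E[e^{\langle S,\bar v\rangle}Z],$$
strictly unless $Z=0$ almost surely. By (16), the limit of the right side of (15) is positive on the sphere.

Suppose now that $a=\infty$. Then $T=0$, so the summands in (15) are nonnegative. If $\Lambda(y,e)=0$, then $Z\le0$ almost surely, and (16) gives $\langle\nabla f(\bar x),y\rangle+\mu_0e_+>0$. By compactness, there is a finite $a'$ such that
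$$\langle\nabla f(\bar x),y\rangle+\mu_0e_++a'\Lambda(y,e)>0$$
on the sphere. For large $n$ we have $\theta\ge a'/\log n$, so the right side of (15) is again positive on the sphere with probability tending to one.

*Conclusion.* Let $A_x$ be the event that $N_x=k$, that no $u_i$ lies in $(T,T+\varepsilon]$, that the likelihood bound holds, and that the right side of (15) is positive on the sphere. If $a<\infty$, we also require
$$\theta\,\#\{i:-\varepsilon\le u_i\le T\}<\mu_0.$$
By (13), the left side tends to $\bar\nu+a\rho\varepsilon<\mu_0$. Thus $\mathbb P_x^*[A_x]\to1$ uniformly, and Lemma 6 shows that some $A_x$ occurs with high probability.

On $A_x$, the minimum of $\Phi$ over the ball is attained at an interior point $(x_n,\eta_n)$. If $a<\infty$ and $\eta_n>0$, the last requirement shows that decreasing $\eta_n$ would decrease $\Phi$. Hence $\eta_n\le0$ in that case. ∎

*Proof of Theorem 4(iii).* Use the same events with $\theta=1$ and any fixed $\mu>\bar\nu$, so that $T=0$. On $A_x$, the point $x$ is feasible for (3). Within distance $br$ of $x$, the feasible set of (3) is $\{g_i\le0,\ i\in I\}$, and on this set $\Phi(\cdot,0)=f$. By (15), every feasible point at distance exactly $br$ has a larger cost than $x$. The minimum of $f$ over the feasible part of the ball is therefore a local minimizer of (3). ∎

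## 4 Choosing the penalty parameter

Below the threshold $n/\log n$, the relevant question is accuracy. We give a finite-sample bound for all critical pairs in Section 4.1, and show in Section 4.2 that its dependence on $\lambda$ is sharp.

### 4.1 A global guarantee for all critical pairs

We now assume that the true quantiles $Q_u$ are convex. This holds when $g$ is jointly convex and $\xi$ is log-concave, and also for a single linear constraint with elliptical data when $u\ge1/2$; see [16]. Conditions (A1)–(A4) are not needed here.

**Theorem 7.** *Suppose that every $g(\cdot,\xi)$ is $L$-Lipschitz, and that $g(x,\xi)$ has a density bounded by $\bar\rho$ for all $x\in\mathcal X$. Let $D$ be the diameter of $\mathcal X$, and set*
$$r=\frac1{2+n\bar\rho LD},\qquad\ell=(d+4)\log\frac{3n}r,\qquad\tau=\frac\mu{n\theta},\qquad\varepsilon=C_0\sqrt{\frac\ell n}.$$
*Assume that $[p-\tau-\varepsilon,p+\varepsilon]\subset(0,1)$. Assume that $f$, and each $Q_u$ with $u$ in this interval, are convex on $\mathcal X$ with strong convexity moduli $\sigma_f\ge0$ and $\sigma_Q\ge0$, where $\sigma=\sigma_f/\mu+\sigma_Q>0$.*

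*Fix $y\in\mathcal X$. With probability at least $1-1/n$, every critical pair satisfies $F(x,\eta)\ge p-\tau-\varepsilon$ and*

$$
f(x)+\mu\eta_+\le f(y)+\nu\,Q_{p+\varepsilon}(y)+C\theta\ell\,\big(LD+L^2/\sigma\big). \tag{17}
$$

*The constants $C_0$ and $C$ are universal.*

*Proof.* Take an $(rD/n)$-net of $\mathcal X$ with at most $(3n/r)^d$ points. For $z\in\mathcal X$, put
$$z'=z+r(y-z),\qquad\Delta(z,\xi)=\frac{g(z',\xi)-g(z,\xi)}r,$$
so that $|\Delta(z,\xi)|\le L|y-z|$. The variable $U_z=F(z,g(z,\xi))$ is uniform on $[0,1]$. Consider the bands $B=\{j/n<U_z\le j'/n\}$, for net points $z$ and integers $0\le j<j'\le n$. By Bernstein's inequality, with probability at least $1-1/n$, all bands satisfy

$$
\big|\#\{i:\xi_i\in B\}-(j'-j)\big|\le E_B,\qquad\sum_{\xi_i\in B}\Delta(z,\xi_i)\le n\,\mathbb E[\Delta(z,\xi)\mathbf 1_B]+L|y-z|E_B, \tag{18}
$$

where $E_B=C(\sqrt{(j'-j)\ell}+\ell)$.

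*From windows to bands.* Let $(x,\eta)$ be critical, and let $z$ be a nearest net point. Take
$$j=\lceil nF(z,\eta)\rceil,\qquad j'=\max\{j+1,\lfloor nF(z,g_{(K)}(x))\rfloor\}.$$
We have $|F(z,g_i(x))-F(z,g_i(z))|\le1/n$ and $|F(x,\eta)-F(z,\eta)|\le1/n$. At most $k+n\tau$ values $g_i(x)$ exceed $\eta$, and at least $k$ of them are greater than or equal to $\max(\eta,g_{(K)}(x))$. The first bound in (18) then gives $F(x,\eta)\ge p-\tau-\varepsilon$ and $[j/n,j'/n]\subset[p-\tau-\varepsilon,p+\varepsilon]$.

Bands of mass $O(1/n)$ contain $O(\ell)$ scenarios. By Lemma 1, $w_i=\mathbf 1_{\xi_i\in B}$ for all but $O(\ell)$ indices. Since $\theta\sum_iw_i=\nu$, we obtain

$$
|\theta(j'-j)-\nu|+\theta E_B\le C\big(\sqrt{\nu\theta\ell}+\theta\ell\big). \tag{19}
$$

Also $\langle s_i,y-x\rangle\le\Delta(x,\xi_i)\le\Delta(z,\xi_i)+2LD/n$. Hence (5) gives

$$
f(x)+\frac{\sigma_f}2|y-x|^2\le f(y)+\theta\sum_{\xi_i\in B}\Delta(z,\xi_i)+C\theta\ell LD. \tag{20}
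$$

*The mean over a band.* For each $u$, the events $\{g(z,\xi)>Q_u(z)\}$ and $\{g(z',\xi)>Q_u(z')\}$ have the same probability. They differ on a set of probability $O(\bar\rho rLD)$, on which $|g(z',\xi)-Q_u(z')|\le2rLD$. Applying this at both ends of the band, and using $\bar\rho rLD\le1/n$, we get
$$\mathbb E[\Delta(z,\xi)\mathbf 1_B]=\int_{j/n}^{j'/n}\frac{Q_u(z')-Q_u(z)}r\,du+O(LD/n).$$
The integrand is at most $L|y-z|$ in absolute value. Since $Q_u(z)\ge\eta$ for $u>j/n$, convexity also bounds it above by
$$Q_{p+\varepsilon}(y)-\eta-\frac{\sigma_Q}4|y-z|^2.$$

Combine these bounds with (18)–(20). With $t=\min(|y-x|,|y-z|)$, and using $|y-z|\le t+D/n$ and $\nu\le\min(\mu,n\theta)$, we find
$$f(x)+\nu\eta\le f(y)+\nu Q_{p+\varepsilon}(y)-\frac{\sigma\nu}4t^2+CLt\sqrt{\nu\theta\ell}+C\theta\ell LD.$$
Maximizing over $t$ gives (17), since $\nu\eta=\mu\eta_+$. ∎

Two choices of $y$ are useful. If $Q_{p+\varepsilon}(y)<0$, and $\mu|Q_{p+\varepsilon}(y)|$ exceeds $f(y)-\min_{\mathcal X}f$ plus the last term of (17), then $\eta>0$ is impossible. Every critical point is then feasible at level $p-\tau-\varepsilon$. If instead $y$ solves (1) at level $p+\varepsilon$, then every critical point costs at most that optimal value plus $O(\theta\ell)$.

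With the other parameters fixed, the choice $\lambda\asymp\sqrt{n/\ell}$ makes all three errors $O(\sqrt{\ell/n})$, that is, $O(\sqrt{d\log n/n})$. Up to logarithms, this is the order of the classical guarantees for *global* solutions of the mixed-integer sample problem [2].

### 4.2 The dependence on the penalty is sharp

**Proposition 8.** *In the setting of Section 3, let $\bar x$ be a regular boundary point that is a KKT point, and fix $\mu>\bar\nu$. Assume that $\nabla f$ and $\nabla_xF$ are Lipschitz near $\bar x$ and $(\bar x,0)$. Assume also that $Q_u$ is convex for $u$ near $p$, and that $f+\bar\nu Q_p$ is strongly convex. Let $\lambda=n^\kappa$ with $1/3<\kappa<1$.*

*With high probability, $\Phi$ has a local minimizer $(x_n,\eta_n)$ with $|x_n-\bar x|\ge c\sqrt{\theta\log n}$ and*
$$f(x_n)\ge f(\bar x)+c\,\theta\log n\quad\text{if }\kappa>\tfrac12,\qquad F(x_n,0)\le p-c/\lambda\quad\text{if }\kappa<\tfrac12.$$

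Thus $\kappa=1/2$ is the only exponent in this range for which all local minimizers have accuracy $n^{-1/2+o(1)}$.

*Proof.* We apply Lemma 6 with $r=1/(n\theta)$, so that $\zeta=\sqrt{\theta\log n}$. Take $R=\zeta/\log n$, $T=\bar\nu/\rho$, and a boundary point $z_n$ with $|z_n-\bar x|=c_1\zeta$. Then $R/r=n^{(3\kappa-1)/2-o(1)}$. With $\varepsilon=T/4$, put
$$\omega_x(\xi)=1+c_2\zeta\,\psi(g(x,\xi)/r),\qquad\psi=\mathbf 1_{[-\varepsilon,\varepsilon]}-\mathbf 1_{(\varepsilon,2\varepsilon]}.$$
Expand the logarithm to second order. Under $\mathbb P_x^*$, the variable $\log\mathcal L_x$ has variance $O(\log n)$ and mean at most
$$Cc_2^2n\zeta^2r+O(n\pi_n\zeta r)=(Cc_2^2+o(1))\log n.$$
We fix $c_2$ small enough for the likelihood bound of Lemma 6 to hold with probability tending to one.

Let $b=\varepsilon/(3L+3)$ and $(x',\eta)=(x+ry,re)$, with $|(y,e)|\le b$. Put $t=Q_{H(x)}(x')$, so that $|t-Tr|\le Lbr$. Define
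$$\chi_{y,e}(\xi)=(g(x',\xi)-\eta)_+-(g(x',\xi)-t)_+-(t-\eta)\mathbf 1_{g(x,\xi)>Tr}.$$
On $\{N_x=k\}$, bounding $\min G(x',\cdot)$ by $G(x',t)$ gives

$$
\Phi(x',\eta)\ge f(x')+\mu\eta_++\theta\sum_i\chi_{y,e}(\xi_i), \tag{21}
$$

with equality at $(y,e)=0$. We estimate the sum in three steps.

*Fluctuations.* The function $\chi/r$ vanishes unless $|g(x,\xi)|\le Cr$. It is bounded and Lipschitz in the parameters $(y,e,t/r)$. For a class indexed by a bounded finite-dimensional set, with envelope and Lipschitz constant $m(\xi)$, the expected supremum of the centered sum is $O(\sqrt{n\,\mathbb Em^2})$ [17, Example 19.7 and Corollary 19.35]. Apply this separately to the scenarios above and below the level $Tr$. Their proportions differ from their probabilities by $O(\pi_n)$. Uniformly in $(y,e)$, we get
$$\theta\sum_i\chi_{y,e}(\xi_i)=r^{-1}\mathbb E[\omega_x\chi_{y,e}]+O(r\pi_n)+O_{\mathbb P^*_x}(r\sqrt\theta).$$
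Both errors are $o(r\zeta)$.

*The unweighted mean.* We have $\mathbb E\chi_{y,e}=\int_0^{H(x)}(Q_u(x')-\eta)_+\,du$. Only levels $u$ near $p$ contribute, so this is convex in $(x',\eta)$. Its gradient at $(x,0)$ is
$$-\int_0^{Tr}\nabla F(x,t')\,dt'=r\big(-\nabla f(\bar x)+O(c_1\zeta),\ -\bar\nu+o(1)\big).$$
Since $0<\bar\nu<\mu$, the function $f(x')+\mu\eta_++r^{-1}\mathbb E\chi_{y,e}$ exceeds its value at the center by at least $r(c|e|-Cc_1\zeta)$.

*The effect of the weight.* Let $Z=\langle S,y\rangle-e$, so that $|Z|\le\varepsilon$. Then $\int\psi(u)((u+Z)_+-u_+)\,du=Z^2/2$. By Lemma 2(a),
$$r^{-1}\mathbb E[(\omega_x-1)(\chi_{y,e}-\chi_{0,0})]=c_2\zeta r\big(\tfrac\rho2\mathbb EZ^2+o(1)\big).$$

Inserting these estimates in (21) gives
$$\frac{\Phi(x',\eta)-\Phi(x,0)}r\ge c|e|+\frac{c_2\rho}2\,\zeta\,\mathbb EZ^2-Cc_1\zeta-o_{\mathbb P^*_x}(\zeta).$$
By Lemma 2(c), $|e|+\mathbb EZ^2$ is bounded away from zero on the sphere $|(y,e)|=b$. For small $c_1$, the right side is thus positive on the sphere with probability tending to one. Lemma 6 yields a local minimizer with $|x_n-x|\le br$ for some $x\in\Gamma_n$. In particular $|x_n-\bar x|\sim c_1\zeta$.

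The point $\bar x$ minimizes $f+\bar\nu Q_p$, and $Q_p(x_n)=O(r+\pi_n)$. Strong convexity gives $f(x_n)-f(\bar x)\ge c\zeta^2-C(r+\pi_n)$, which settles the case $\kappa>1/2$. Finally,
$$F(x_n,0)\le F(x,Lbr)\le p+\pi_n-cr,$$
which settles the case $\kappa<1/2$. ∎

## 5 Illustrations

We compute the limit set on two examples. Their regularity is checked in Appendix A.3.

### 5.1 A convex problem with a linear constraint

Let $\xi$ be uniform on the unit ball, $g(x,\xi)=\langle\xi,x\rangle-1$ and $f(x)=-x_1$. Let $p>1/2$, and let $\mathcal X$ be a large box. If $q\in(0,1)$ is the $p$-quantile of a coordinate of $\xi$, the true feasible set is the ball of radius $1/q$. The optimal value is $-1/q$, while the worst-case problem ($p=1$) has value $-1$.

At a boundary point $\bar x$, the vector $S$ is uniform on the slice $\{\langle\xi,\bar x\rangle=1\}$ of the unit ball. By Lemma 3, $J(\bar x)<\infty$ exactly when $\bar x_1>1$. Taking the inner product of (6) with $\bar x$ gives $\bar\nu=\bar x_1$.

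Hence *every number in $[-1/q,-1)$ is a limit of values of local minimizers* of the sample problem. The same holds for the costs $f(x_n)$ under the exact penalty with fixed $\mu>1/q$. Local solutions can therefore lose the entire benefit of the chance constraint over the worst-case constraint. For fixed $p$, the ratio $1/q$ grows like $\sqrt d$.

### 5.2 The norm optimization benchmark

The test family of [8], also used in [1], is
$$f(x)=-\sum_jx_j,\qquad g(x,\xi)=\max_{i\le10}\sum_j\xi_{ij}^2x_j^2-100,$$
with $x$ in a large box of the nonnegative orthant and independent standard normal $\xi_{ij}$.

Let $\bar x$ be any boundary point with positive coordinates. Then $S=(2z_j^2\bar x_j)_j$, where $z$ has full support on the ellipsoid $\sum_j\bar x_j^2z_j^2=100$. The support of $S$ generates the nonnegative orthant, whose interior contains $-\nabla f$. So $J(\bar x)<\infty$, and $\bar\nu=\sum_j\bar x_j/200$.

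By Theorem 4, *the local minimizers of the sample problem become dense in the whole surface $\{F(\cdot,0)=p\}$*. The same is true for the exact penalty once $\mu$ exceeds the largest $\bar\nu$. For $\lambda=o(n/\log n)$, the only such points $\bar x$ that critical points can approach are KKT points.

These results describe the set of possible outputs of a local method, and do not say which of them a particular run selects. Theorem 4 also leaves open the equality case $J(\bar x)=(d-1)a$, points on the boundary of $\mathcal X$, and models that violate (A3), such as linear constraints with only the right-hand side random.

## A Proofs of complementary results

### A.1 Proof of Lemma 2

(a) Suppose that $\xi'\to\xi$ and that $g(\cdot,\xi)$ is differentiable at $\bar x$. The convex functions $g(\cdot,\xi')$ converge pointwise to $g(\cdot,\xi)$. Their subgradients at points tending to $\bar x$ therefore converge to $\nabla_xg(\bar x,\xi)$ [18, Theorem 24.5]. The difference quotient lies between the inner products of $y'$ with subgradients at $x$ and at $x+ry'$, so it converges too. The claim follows from (A2) and the extended continuous mapping theorem. Boundedness follows from (A1).

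(b) Write $x'=x+ry$ with $|y|=1$. The probability in question equals
$$r\int_0^LM_{x,t-ru}\Big\{\frac{g(x+ry,\xi)-g(x,\xi)}r>u\Big\}\,du.$$
Part (a), dominated convergence and compactness of the sphere give the expansion. The same argument applies at every nearby base point $(x,t)$. Subtracting the two crossing probabilities gives $\nabla_xF(x,t)=-M_{x,t}(\nabla_xg)$, and (A2) gives $\partial_tF(x,t)=M_{x,t}(\Xi)$. Both are continuous.

(c) Let $|y|=1$, and apply (A3) with $x=\bar x$, $x'=\bar x+ry$ and $t=\varepsilon r$. By part (a), as $r\to0$, the left side is at least $\varepsilon r(\rho\,\mathbb P[\langle S,y\rangle=0]-o(1))$. The right side is $C\varepsilon^{1+\gamma}r$. Let $r\to0$, and then $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 3

The feasible set of (2) is closed and convex, and it has a strictly feasible point because $\mathbb ES\ne0$. Its recession cone is $\{y:\langle S,y\rangle\le0\text{ a.s.}\}$, the polar of the cone in the statement. The interiority condition thus means that $\langle\nabla f(\bar x),y\rangle>0$ for all nonzero recession directions $y$. In that case the supremum is attained.

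Otherwise, by Lemma 2(c), some $y$ satisfies $\langle S,y\rangle<0$ almost surely and $\langle\nabla f(\bar x),y\rangle\le0$. For every $v$, the point $v+ty$ is then feasible for large $t$. Hence $J(\bar x)=\infty$.

By Lemma 2(c), $v\mapsto\mathbb Ee^{\langle S,v\rangle}$ is strictly convex. This gives uniqueness of $\bar v$, and (6) is the KKT system of (2). By Lemma 2(a), this function and its gradient depend continuously on the boundary point, locally uniformly in $v$. Solutions of convex programs are stable under strict feasibility and uniqueness, so $\bar v$, $J$ and $\bar\nu$ are continuous.

Finally, $J(\bar x)=0$ means that $v=0$ is optimal. This holds exactly when $\nabla f(\bar x)+\nu\,\mathbb ES=0$ for some $\nu>0$, which by Lemma 2(b) is the KKT condition of (1). ∎

### A.3 Regularity of the examples

We use the following Remez-type inequality [19]. On a fixed convex body, a polynomial of degree $j$ with supremum norm $A$ has absolute value at most $t$ on a proportion $O((t/A)^{1/j})$ of the volume.

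In Section 5.1, $M_{x,t}$ is a continuously varying multiple of Lebesgue measure on the slice $\langle\xi,x\rangle=1+t$. This gives (A1), (A2) and (A4). On that slice, the affine function $\langle\xi,x'-x\rangle$ has supremum norm at least $c|x'-x|$. Hence (A3) holds with $\gamma=1$.

In Section 5.2, take a ball around $\bar x$ whose closure lies in the open orthant. There $g\le t_0$ bounds all entries of $\xi$, which gives (A1). Under $M_{x,t}$, one row lies on the ellipsoid $\sum_jx_j^2z_j^2=100+t$ with a continuous positive density, and the other rows lie strictly inside. This gives (A2) and (A4).

For (A3), the case where different rows attain the maxima at $x$ and $x'$ has probability $O(t^2)$, by independence. If the same row $z$ attains both, then $|\sum_j(x_j'^2-x_j^2)z_j^2|\le2t$. This quadratic form has supremum norm at least $c|x'-x|$ on the ellipsoid. By homogeneity and the inequality above, (A3) holds with $\gamma=1/2$.

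## References

[1] Y. Laguel, J. Malick, W. van Ackooij. Chance constrained problems: a bilevel convex optimization perspective. arXiv:2103.10832, 2021.

[2] J. Luedtke, S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19, 2008.

[3] B. K. Pagnoncelli, S. Ahmed, A. Shapiro. Sample average approximation method for chance constrained programming: theory and applications. *J. Optim. Theory Appl.* 142, 2009.

[4] P. Wang, R. Jiang, Q. Kong, L. Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423, 2023.

[5] Z. Li, N. Jiang, R. Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129, 2026.

[6] A. Peña-Ordieres, J. R. Luedtke, A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.* 30, 2020.

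[7] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.* 10, 1993.

[8] L. J. Hong, Y. Yang, L. Zhang. Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. *Oper. Res.* 59, 2011.

[9] Y. Cui, J. Liu, J.-S. Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175, 2022.

[10] P. Erdős, A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[11] P. Deheuvels, D. M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* 20, 1992.

[12] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.

[14] L. J. Hong. Estimating quantile sensitivities. *Oper. Res.* 57, 2009.

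[15] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77, 1997.

[16] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
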